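\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
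\newcommand{\Wc}{\mathcal{W}}
\newcommand{\tf}{\mathfrak{t}}
\newcommand{\pf}{\mathfrak{p}}
\newcommand{\Seq}[1]{\underline{#1}}
\newcommand{\Capa}{\operatorname{Cap}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\bfi}[1]{\textbf{\textit{#1}}}

\title{Learning without echo states:\\ a sharp entropy threshold for the memory of state-space systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Reservoir computing relies on the state of a driven system to determine the history of its input. The usual guarantees first require the converse, which is the echo state property (ESP). We remove this requirement. To each ergodic stationary solution of an $N$-dimensional state-space system we attach a capacity, the total rate of contraction among its $N$ leading Lyapunov exponents. For a typical smooth state map, and for all of its solutions simultaneously, a single state almost surely determines the entire input history whenever the entropy is below the capacity. The reservoir may be chaotic or multistable. The input may be any finite-valued stationary process or an observation of a smooth dynamical system. For finite-valued inputs and invertible reservoirs the threshold is sharp: information is lost at a rate exactly equal to the excess of entropy over capacity. As a consequence, a typical reservoir that contracts volume fast enough learns every fading memory filter with a polynomial readout, in time average and uniformly over inputs and initial states.
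\end{abstract}

\section{Introduction}

Forecasting, filtering, and classifying a time series all begin by condensing the past of the signal into finitely many numbers. State-space systems do so recursively, through an equation $x_t=f(x_{t-1},u_t)$ with states $x_t\in\R^N$ and inputs $u_t$. In reservoir computing (RC) \cite{Jaeger,Maass}, the state map $f$ is drawn at random or supplied by a physical device, and only a readout of the current state is trained. Whatever the state has lost about the input cannot be restored by training. A basic question for the theory is therefore when $x_t$ determines $(\dots,u_{t-1},u_t)$.

The established answers pass through the opposite implication, the echo state property (ESP), by which the input history determines the state. The ESP underlies the universality of echo state networks \cite{GO}. For inputs observed from a dynamical system, it turns the reservoir into a map defined on the phase space of the source, and one can then ask, following Takens \cite{Takens,SYC}, whether this map is an embedding \cite{HHD}. This has been shown for random linear reservoirs \cite{GHO} and for generic reservoirs among those with an attracting differentiable synchronization \cite{Hart}.

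Reservoirs, however, also work without the ESP. Chaotic networks retain a partly reproducible response \cite{Lymburn}, and Kubota et al.\ \cite{Kubota} recover past inputs from chaotic systems and from a spin-torque oscillator with nonlinear readouts. Ortega and Rossmannek \cite{OR} set out to explain success without the ESP. They proved that, under compactness assumptions, the set of solutions is continuous at a generic input, a form of fading memory \cite{BoydChua}. They also developed a theory of stochastic solutions, which are joint laws of states and inputs that need not come from a filter. Continuity of the solution set does not decide whether anything can be learned, as a state map that ignores its input shows. But whether the state determines the input history is a meaningful question for every stochastic solution, and it is the question we address.

We show that \textit{what matters is the contraction of volumes, measured against entropy}. Let $\lambda_1\geq\lambda_2\geq\dots$ be the Lyapunov exponents of source and reservoir together along an ergodic stationary solution $\mu$, let $h(\mu)$ be its entropy, and put
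\[
	\Capa(\mu)=\sum_{i=1}^N\max\{-\lambda_i,0\}.
\]
We prove that, for a typical state map, \textit{the current state determines the whole input history along every solution with $h(\mu)<\Capa(\mu)$} (Theorem~\ref{thm_recall}). For a deterministic source, it suffices that the Kaplan--Yorke dimension be smaller than $N$. For a finite-valued input, it suffices that the reservoir dissipate volume faster than the input produces entropy. For finite-valued inputs and invertible reservoirs we also determine what happens above the threshold: \textit{the input is forgotten at the exact rate $h(\mu)-\Capa(\mu)$} (Theorem~\ref{thm_rate}). Finally, if all solutions are below the threshold, then one polynomial readout serves all inputs and all initial states (Theorem~\ref{thm_learning}). We assume no synchronization, hyperbolicity, uniqueness, or causality of solutions.

Three lines of earlier work are close to ours. The probabilistic Takens theorem of Bara\'nski, Gutman, and \'Spiewak \cite{BGS} gives almost sure injectivity of delay maps once the number of delays exceeds the dimension of a measure. There, the measure is fixed before the map is perturbed. Next, contracting reservoirs with finite-valued inputs are iterated function systems, for which the transversality method \cite{PS,JPS} compares entropy with contraction. B\'ar\'any, Simon, and \'Spiewak \cite{BSS} treat all ergodic measures at once, for conformal contractions under a transversality hypothesis. We need neither contraction nor conformality nor such a hypothesis, but we perturb in an infinite-dimensional space. Lastly, the lower bound in Theorem~\ref{thm_rate} is a case of the folding entropy inequality proposed by Ruelle \cite{Ruelle} and proved in \cite{Liu,LW}. Our contribution to that theorem is the matching upper bound.

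The main difficulty is that the solutions depend on the map being perturbed. Without the ESP there may be uncountably many, and they need not survive a perturbation. We therefore never follow a solution. If the state does not determine the past, then by recurrence a single orbit is joined by other pasts at arbitrarily many times. Each junction imposes $N$ equations on $f$, while the freedom in the choice of the orbit counts only once. We bound the measure of the parameters for which such a tree of orbits exists. The use of many branches at once to gain codimension is inspired by Tsujii \cite{Tsujii}. We also borrow Ma\~n\'e's return-time partitions \cite{Mane}, cone conditions from the theory of inertial manifolds \cite{FST}, and coverings of the kind used to bound dimensions by Lyapunov exponents \cite{DO,Ledrappier}.

Section~\ref{sec_setting} fixes the setting, and Section~\ref{sec_results} states the results. Section~\ref{sec_orbits} studies the orbits of typical systems and supplies the tools for the proofs, which follow in Section~\ref{sec_proofs}. Section~\ref{sec_conclusion} discusses open problems. Appendix~\ref{sec_app} states the theorems we quote from ergodic theory.

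\subsection*{Conventions}

We write $\N=\{1,2,\dots\}$, $\#E$ for cardinality, $s^+=\max\{s,0\}$, and $|\cdot|$ for the Euclidean norm. Sequences are underlined, and $\sigma$ is the left shift. Logarithms are natural, and $H$ and $I$ denote Shannon entropy and mutual information. The Kolmogorov--Sinai entropy of a stationary process, or of its law, is denoted by $h$.

\section{Driven state-space systems}
\label{sec_setting}

Fix integers $N,q\geq1$ and $m\geq0$, and put $d=m+N$. States lie in $\R^N$, inputs in $\R^q$, and hidden states of the source in $\R^m$.

\subsection{Sources and stationary solutions}

Fix a finite set $\Ac$ of letters, a compact set $\Mc\subseteq\R^m$, and $C^2$ maps $\phi_a\colon\R^m\to\R^m$ and $\omega_a\colon\R^m\to\R^q$ for $a\in\Ac$. A \bfi{source trajectory} is a sequence $(a_t,p_t)_{t\in\Z}$ in $\Ac\times\Mc$ with $p_t=\phi_{a_t}(p_{t-1})$. It \bfi{emits} the inputs $u_t=\omega_{a_t}(p_{t-1})$. Let $\Uc$ be the set of all emitted values. The following standing assumption serves only to handle periodic solutions.

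\begin{assumption}
\label{ass_source}
There is a countable set $\Uc_0$ that contains the values of every emitted sequence taking only finitely many values.
\end{assumption}

\begin{example}
\label{ex_sources}
(i) If $m=0$ and the points $\omega_a$ are distinct, then every sequence in the finite set $\Uc$ is emitted. We identify $\Ac$ with $\Uc$ and speak of \bfi{finite-valued inputs}.

(ii) Let $\#\Ac=1$, and let $\phi$ be a $C^2$ diffeomorphism of a smooth compact submanifold $\Mc\subseteq\R^m$. Extending $\phi$ through a tubular neighborhood retraction adds only Lyapunov exponents equal to $-\infty$. Assumption~\ref{ass_source} holds if $\phi$ has countably many periodic points and some delay map of $\omega$ is injective, as in Takens' setting.

(iii) If the $\phi_a$ are contractions and $u_t=p_t$, we obtain nonlinear autoregressions with discrete innovations. A trajectory with finitely many values consists of images of the fixed point of some finite composition of the $\phi_a$, so Assumption~\ref{ass_source} holds.
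\end{example}

Let $\Fc$ be the space of $C^2$ state maps $f\colon\R^N\times\R^q\to\R^N$ with the topology of $C^2$ convergence on compact sets. Source and reservoir evolve together on $\R^d$ under
\[
	F_a(p,x)=\big(\phi_a(p),f(x,\omega_a(p))\big).
\]
An \bfi{orbit} is a sequence $(a_t,z_t)$, indexed by an interval of integers, with $z_t=(p_t,x_t)=F_{a_t}(z_{t-1})$. We call $\zeta_t=(x_{t-1},\omega_{a_t}(p_{t-1}))$ its \bfi{edge} at time $t$, so that $x_t=f(\zeta_t)$.

\begin{definition}
A \bfi{stationary solution} is the law $\mu$ of a stationary random orbit $(A_t,Z_t)_{t\in\Z}$, $Z_t=(P_t,X_t)$, such that $P_0\in\Mc$ almost surely and $X_0$ is essentially bounded. Its inputs are denoted by $U_t$.
\end{definition}

Thus the state equation holds almost surely, as for the stochastic solutions of \cite{OR}. The letters may follow any stationary law. If $\mu$ is ergodic, let $\lambda_1\geq\dots\geq\lambda_d\geq-\infty$ be the Lyapunov exponents of the matrices $DF_{A_t}(Z_{t-1})$. Ruelle's inequality (Theorem~\ref{cite_Ruelle}) gives
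\begin{equation}
\label{eq_Ruelle}
	h(\mu)\leq h(\Seq A)+\lambda_1^++\dots+\lambda_d^+<\infty .
\end{equation}

\begin{definition}
The \bfi{capacity} of an ergodic stationary solution is $\Capa(\mu)=\sum_{i=1}^N(-\lambda_i)^+\in[0,\infty]$. We call $\mu$ \bfi{subcritical} if $h(\mu)<\Capa(\mu)$. A general stationary solution is subcritical if almost all of its ergodic components are.
\end{definition}

\begin{remark}
\label{rem_sufficient}
An ergodic solution is subcritical whenever
\begin{equation}
\label{eq_sufficient}
	h(\Seq A)+\lambda_1+\dots+\lambda_N<0 .
\end{equation}
Indeed, \eqref{eq_sufficient} forces $\lambda_N<0$, so that all positive exponents are among the first $N$, and \eqref{eq_Ruelle} applies. For a deterministic source, \eqref{eq_sufficient} says that the Kaplan--Yorke dimension \cite{KY} of $\mu$ is less than $N$. For finite-valued inputs, it reads $h(\Seq U)<-\E\log|\det D_xf(X_0,U_1)|$.
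\end{remark}

\subsection{Typical state maps}

Fix a linear subspace $\Pc\subseteq\Fc$ of admissible perturbations. We require only that every continuous map $\R^{N+q}\to\R^N$ can be approximated uniformly on compact sets by elements of $\Pc$.

\begin{definition}
A set $\Ec\subseteq\Fc$ is \bfi{thin} if it is closed and there is a linear map $B$ from some Euclidean space into $\Pc$ such that $\{\theta\colon f+B\theta\in\Ec\}$ is Lebesgue null for every $f\in\Fc$. A property holds for \bfi{typical} $f$ if it holds outside a countable union of thin sets.
\end{definition}

\begin{example}
(i) If $\Pc$ is the space of $C^r$ maps, $2\leq r\leq\infty$, then a typical property is both Baire generic and prevalent \cite{HSY} in that space.

(ii) Let $f=f_0+\sum_jg_j\xi_j$, where $f_0\in\Fc$ is arbitrary, the scalar $C^2$ functions $g_j$ have dense span among the continuous functions, the $\xi_j\in\R^N$ are independent and have densities, and the series converges in $\Fc$ almost surely. The $g_j$ may be monomials or $\tanh$ neurons, for instance. Take $\Pc$ to consist of the finite sums $\sum_jg_jv_j$. Any $B$ involves only finitely many coefficients, so $f$ almost surely avoids every given thin set by Fubini's theorem. Hence this random reservoir has each typical property with probability one.
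\end{example}

\section{Memory without echo states}
\label{sec_results}

\subsection{Exact recall}

Our main result is the following. Its exceptional set of state maps depends neither on the input law nor on the solution.

\begin{theorem}
\label{thm_recall}
For typical $f$, every subcritical stationary solution admits a Borel map $\Phi$ such that, almost surely,
\[
	(X_t,U_t)_{t\leq0}=\Phi(X_0).
\]
\end{theorem}

In Example~\ref{ex_sources}.(ii), the input history determines the hidden state. Theorem~\ref{thm_recall} is then an almost sure Takens theorem for reservoirs that need not synchronize: if the Kaplan--Yorke dimension is below $N$, the state of the source and all future observations are functions of $X_0$.

\subsection{The rate of forgetting}

For finite-valued inputs, we call a stationary solution \bfi{invertible} if each map $f(\cdot,u)$, $u\in\Uc$, is injective on the support of the law of $X_0$. This covers time-one maps of differential equations and echo state networks with a nonsingular matrix.

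\begin{theorem}
\label{thm_rate}
Suppose the inputs are finite-valued. For typical $f$, every invertible ergodic stationary solution $\mu$ satisfies
\[
	\lim_{n\to\infty}\frac1nH(U_{-n+1},\dots,U_0\mid X_0)=\big(h(\mu)-\Capa(\mu)\big)^+ .
\]
For every $f\in\Fc$, the limit exists and is at least the right-hand side.
\end{theorem}

In particular, the conclusion of Theorem~\ref{thm_recall} fails for every such solution with $h(\mu)>\Capa(\mu)$. The formula simplifies when \eqref{eq_Ruelle} is an equality. This is Pesin's entropy formula, which holds trivially if no exponent is positive. In that case $h(\mu)-\Capa(\mu)=h(\Seq U)+\lambda_1+\dots+\lambda_N$, and we obtain the following.

\begin{corollary}
For typical $f$, every solution in Theorem~\ref{thm_rate} with equality in \eqref{eq_Ruelle} satisfies
\[
	\lim_{n\to\infty}\frac1nI(U_{-n+1},\dots,U_0;X_0)=\min\big\{h(\Seq U),\,-\E\log|\det D_xf(X_0,U_1)|\big\}.
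\]
\end{corollary}

So the reservoir stores information about its input either as fast as it arrives or as fast as volume is dissipated, whichever is slower.

\subsection{Learning from arbitrary initial states}

Without the ESP, the user does not control which solution the reservoir follows. The readout must therefore work for all of them.

\begin{theorem}
\label{thm_learning}
For typical $f$, the following holds. Let $K\subseteq\R^N$ be compact with $f(K\times\Uc)\subseteq K$, and suppose that all ergodic stationary solutions with states in $K$ are subcritical. Let $\Psi$ be a real function of left-infinite emitted sequences that is continuous in the product topology, and let $\epsilon>0$. Then there are a polynomial $r\colon\R^N\to\R$ and $n_0\in\N$ such that
\[
	\frac1n\sum_{t=1}^n\big|r(x_t)-\Psi(\dots,u_{t-1},u_t)\big|^2<\epsilon
\]
for all $n\geq n_0$, all emitted sequences $\Seq u$, and all $x_0\in K$, where $x_t=f(x_{t-1},u_t)$.
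\end{theorem}

Two runs with the same input thus give nearly the same outputs on average, even if their states never approach each other. This is an approximate form of the ESP in the outputs considered in \cite{Kubota,OR}.

\subsection{On two familiar examples}

For finite-valued inputs, Remark~\ref{rem_sufficient} shows that all solutions in $K$ are subcritical if
\begin{equation}
\label{eq_det}
	\#\Uc\cdot\max_{K\times\Uc}|\det D_xf|<1 .
\end{equation}
If $f_0$ satisfies \eqref{eq_det} and maps $K\times\Uc$ into the interior of $K$, then so do all nearby maps. Theorems~\ref{thm_recall} and~\ref{thm_learning} then apply to typical maps in a neighborhood of $f_0$.

\begin{example}
Let $f_0(x,u)=\tanh(Wx+Vu+b)$ and $K=[-2,2]^N$. Condition \eqref{eq_det} holds if $\#\Uc\cdot|\det W|<1$, whatever the spectral radius of $W$. If $W$ has independent centered Gaussian entries of variance $g^2/N$, then $\E(\det W)^2=g^{2N}N!/N^N$. So \eqref{eq_det} holds with probability tending to one as $N\to\infty$ for every gain $g<\sqrt e\approx1.65$, well beyond the customary range $g<1$.
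\end{example}

\begin{example}
Let $f_0(x,u)=(1-1.4x_1^2+x_2+\epsilon u,\,0.3x_1)$, with $\epsilon$ small and $K$ H\'enon's trapping region \cite{Henon}. Condition \eqref{eq_det} holds for binary and ternary inputs. For all maps near $f_0$ and every input sequence, the saddle point in $K$ persists as a hyperbolic solution, whose unstable manifold yields a continuum of further solutions. The ESP fails at every input, and yet a typical such map recalls its whole input history.
\end{example}

\section{On orbits of typical systems}
\label{sec_orbits}

We first bound the number of exact coincidences among finitely many finite orbits. We then describe infinite pasts by countably many types and compare pasts that belong to different state maps. This leads to the central estimate, Proposition~\ref{prop_count}.

\subsection{Coincidences}

We regard an edge $\zeta=(x,u)$ as an arrow with tail $x$ and head $f(\zeta)$. The \bfi{defect} of a finite set $E$ of edges is $\df(E)=\#E-\#f(E)$. A \bfi{loop} is a set $\{(x_{t-1},u_t)\colon1\leq t\leq n\}$ with $u_t\in\Uc_0$, $x_t=f(x_{t-1},u_t)$, and $x_n=x_0$.

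\begin{lemma}
\label{lem_defect}
For typical $f$, the following holds. If $E$ is the union of finitely many loops and of the edges of $s\geq0$ finite orbits, then $\df(E)\leq s(m+1)$.
\end{lemma}

\begin{proof}
Let $e=\#E$, and let $x_1,\dots,x_v$ be the distinct tails and heads. Every tail is a head, except possibly the $s$ initial states. Thus $v\leq\#f(E)+s$, and it suffices to exclude $N(e-v)>sm$.

Collect the initial hidden states of the orbits in $p\in\R^{sm}$, and put $y=(p,x_1,\dots,x_v)$. The $i$-th edge has the form $\eta_i(y)=(x_{i^-},g_i(p))$ and has head $x_{i^+}$. Here $i^\pm\in\{1,\dots,v\}$, and $g_i$ is a constant from $\Uc_0$ or a composition of source maps applied to one block of $p$. There are countably many choices of the data $(s,e,v,i^\pm,g_i)$. Fix one with $N(e-v)>sm$.

If the points $\eta_i(y)$ are distinct, then evaluation at these points maps $\Pc$ onto $\R^{Ne}$, because its range is a dense subspace. Hence the open set of such $y$ is covered by countably many closed balls $Y$, each with a linear map $B\colon\R^{Ne}\to\Pc$ for which $\Lambda(y)\theta=(B\theta(\eta_i(y)))_i$ is invertible for all $y\in Y$. The set of those $f$ for which some $y\in Y$ satisfies $f(\eta_i(y))=x_{i^+}$ for all $i$ is closed. If $f+B\theta$ belongs to it, then
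\[
	\theta=\Lambda(y)^{-1}\big(x_{i^+}-f(\eta_i(y))\big)_i\qquad\text{for some }y\in Y .
\]
These $\theta$ lie in a $C^1$ image of a ball of dimension $sm+Nv<Ne$, which is null. So the set is thin.
\end{proof}

Call an orbit \bfi{simple} if its states $x_t$ are pairwise distinct.

\begin{lemma}
\label{lem_simple}
Suppose $f$ satisfies the conclusion of Lemma~\ref{lem_defect}. Under any stationary solution, almost surely the orbit is simple or its edges form a loop.
\end{lemma}

\begin{proof}
We may assume ergodicity. Suppose first that the law of $X_0$ has an atom $x^*$. Almost surely, $x^*$ is visited at infinitely many positive times. Let $E_j$ be the set of edges of the first $j$ excursions from $x^*$ to $x^*$ after time $0$. Every tail of $E_j$ lies in $f(E_j)$. If $E_{j+1}\neq E_j$, consider the last edge of the new excursion that is not in $E_j$. Its head is $x^*$ or a tail of $E_j$, so $\df(E_{j+1})>\df(E_j)$. By Lemma~\ref{lem_defect}, the sets $E_j$ stabilize. By the ergodic theorem, their union is the support of the law of $\zeta_0$, and hence the set of all edges of the orbit. It is a loop by Assumption~\ref{ass_source}.

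Suppose now that there is no atom. By Lemma~\ref{lem_defect}, at most $m+1$ states are heads of two distinct edges of the orbit. This finite random set is shift-invariant, hence almost surely constant. It is empty, since any of its points would be an atom. Therefore $X_s=X_t$ implies $X_{s-1}=X_{t-1}$. If $s\neq t$, the past is then periodic, which the ergodic theorem excludes in the absence of atoms.
\end{proof}

\subsection{Marked pasts}

Let $\Bb_R$ be the closed ball of radius $R$ about the origin in $\R^d$. For each integer $L\geq2$, fix a finite set $\Dc_L$ of digits and, for every $\tau\in\N$, a cover of $\Bb_L$ by closed sets $G_w$, $w\in\Dc_L^\tau$, of diameter at most $L^{-7\tau}$. Such covers exist if $\#\Dc_L$ is large enough. Let $\Wc_n(\kappa)$ be the sets of words provided by Theorem~\ref{cite_code} for the alphabet $\Ac\times\{0,1\}\times\Dc_L$. None of these objects depends on $f$.

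\begin{definition}
A \bfi{type} $\tf$ consists of positive integers $R,L,n_0$, rational numbers $\epsilon\in(0,1)$, $\kappa>0$, and $0\leq c_1\leq\dots\leq c_N$ with $c_N>0$, and rational $d\times d$ matrices $\Pi_1,\dots,\Pi_N$, such that
\[
	\operatorname{rank}\Pi_i\leq i-1,\qquad L\geq\max\{2,\,R,\,e^{c_N},\,1+2\|\Pi_i\|\},\qquad L^{5\epsilon}\leq e^{c_*/2}
\]
for all $i$, where $c_*$ is the smallest positive $c_i$. We call $R$ its \bfi{radius} and
\[
	\gamma(\tf)=\frac{c_1+\dots+c_N}{1+\epsilon}-\kappa
\]
its \bfi{gain}. We put $Q_i(v)=|v-\Pi_iv|-|\Pi_iv|$.
\end{definition}

There are countably many types. Each $Q_i$ is $L$-Lipschitz and satisfies $|v|\leq Q_i(v)+2|\Pi_iv|$.

A \bfi{past} is an orbit $(a_t,z_t)_{t\leq0}$. A \bfi{marking} of it is a sequence $(b_t,\delta_t)_{t\leq0}$ in $\{0,1\}\times\Dc_L$ with $b_t=1$ infinitely often. Let $-T_0>-T_1>\dots$ be the strictly negative times with $b_t=1$. For $j\geq1$, the $j$-th \bfi{leg} is the interval $-T_j<t\leq-T_{j-1}$. Let $\tau_j$ be its length and $M_j$ the ordered product of the matrices $DF_{a_t}(z_{t-1})$ along it. The \bfi{anchor} is the point $z_{-T_0}$. The \bfi{$n$-name} is the word $(a_t,b_t,\delta_t)_{t=0,-1,\dots,-n+1}$.

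\begin{definition}
A marked past has type $\tf$ for $f$ if the following hold.
\begin{enumerate}[\upshape(M1)]\itemsep=0em
\item All $z_t$ lie in $\Bb_R$, and the first and second derivatives of all $F_a$ are bounded by $L$ on $\Bb_R$.
\item $T_0\leq n_0$, and $\tau_j\leq n_0+\epsilon T_{j-1}$ for all $j\geq1$.
\item $e^{c_i\tau_j}Q_i(M_jv)\leq Q_i(v)-|v|/2$ for all $v\in\R^d$, all $j\geq1$, and all $i$ with $c_i>0$.
\item For all $j\geq1$, we have $z_{-T_j}\in G_w$, where $w$ is the word of digits on the $j$-th leg.
\item For all $n\geq n_0$, the $n$-name lies in $\Wc_n(\kappa)$.
\end{enumerate}
\end{definition}

\begin{remark}
\label{rem_closed}
Marked pasts of a given type lie in a compact sequence space that does not depend on $f$. The orbit equation and (M1)--(M5) are closed conditions on the pair consisting of $f$ and the marked past. Here (M2) prevents marks from disappearing in a limit.
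\end{remark}

\begin{lemma}
\label{lem_marking}
Let $\mu$ be an ergodic stationary solution with $\Capa(\mu)>0$, let $R\in\N$ satisfy $|Z_0|\leq R$ almost surely, and let $\gamma<\Capa(\mu)-h(\mu)$. Then almost every past has a marking whose type has radius $R$ and gain greater than $\gamma$.
\end{lemma}

\begin{proof}
Choose rationals $\kappa>h(\mu)$ and $0\leq c_1\leq\dots\leq c_N$ with $c_N>0$ and $\sum_ic_i-\kappa>\gamma$, in such a way that $c_i>0$ implies that $\lambda_i<-c_i$ and that $-c_i$ is not an exponent. If $c_i=0$, put $\Pi_i=0$. Otherwise, let $\hat\Pi_i$ be the random projection onto the sum of the Oseledets spaces at time $0$ with exponents above $-c_i$, along the sum of the others (Theorem~\ref{cite_Oseledets}). Its rank is at most $i-1$. Let $M^{(\tau)}$ be the derivative from time $0$ to time $\tau$. Almost surely, for all large $\tau$ and all $v$,
\begin{equation}
\label{eq_gap}
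	|M^{(\tau)}v^+|\geq10\,e^{-c_i\tau}|v^+|,\qquad|M^{(\tau)}v^-|\leq\tfrac1{10}e^{-c_i\tau}|v^-|,
\end{equation}
where $v^+=\hat\Pi_iv$ and $v^-=v-v^+$. Rational matrices are dense among the matrices of rank at most $i-1$. So we can choose the $\Pi_i$, an integer $\tau_*$, and an event $\Omega_0$ of positive probability on which, for all $i$ with $c_i>0$, we have $\|\hat\Pi_i-\Pi_i\|\leq1/10$ and \eqref{eq_gap} holds for all $\tau\geq\tau_*$. Next choose $L$ large enough for (M1) and for the definition of a type. Then choose $\epsilon$ so small that $L^{5\epsilon}\leq e^{c_*/2}$ and the gain exceeds $\gamma$.

Take the product of $\mu$ with the rotation of $\Z/\tau_*\Z$, and select an ergodic component that gives positive mass to $\Omega_0\times\{0\}$. It projects onto $\mu$ and has entropy $h(\mu)$. Put $b_t=1$ exactly at the visits to $\Omega_0\times\{0\}$. Between consecutive visits, write the digits of the first cell $G_w$ that makes (M4) true. Then $(A_t,b_t,\delta_t)_t$ is an ergodic process of entropy at most $h(\mu)<\kappa$, and so is its time reversal. This gives (M5) for a random $n_0$. By the ergodic theorem, $T_j/j$ has a finite positive limit. Hence $\tau_j=o(T_{j-1})$, and (M2) holds after increasing $n_0$.

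Finally, each leg has length at least $\tau_*$ and begins and ends in $\Omega_0$. On $\Omega_0$,
\[
	\tfrac45|v^-|-\tfrac65|v^+|\leq Q_i(v)\leq\tfrac65|v^-|-\tfrac45|v^+| .
\]
Since the splitting is equivariant, \eqref{eq_gap} yields
\[
	e^{c_i\tau_j}Q_i(M_jv)\leq\tfrac3{25}|v^-|-8|v^+|\leq\tfrac3{10}|v^-|-\tfrac{17}{10}|v^+|\leq Q_i(v)-\tfrac12|v| ,
\]
which is (M3).
\end{proof}

\subsection{Dependence of pasts on the state map}

The next lemma compares two pasts with the same name. Up to $i-1$ free coordinates and an exponentially small error, their final states respond to a change of the state map mainly through its values at the most recent edges.

\begin{lemma}
\label{lem_compare}
For each type $\tf$ there are $J\in\N$, $\beta\in(0,1)$, and $\Gamma>0$ with the following property. Consider marked pasts $(a_t,z_t)$ and $(a'_t,z'_t)$ of type $\tf$ for $f$ and $f'$, respectively, with anchors $y$ and $y'$ and the same $n$-name for some $n>n_0$. Put $g_t=(f-f')(\zeta'_t)$. Suppose that, for some $\alpha\in[0,1]$, we have $|g_t|\leq\alpha$ for all $t<0$ and $|g_t|\leq\beta\alpha$ for $-J\leq t<0$. Then, for every $i$ with $c_i>0$,
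\[
	|y-y'|+|x_0-x'_0-g_0|\leq\frac\alpha8+\Gamma\Big(|\Pi_i(y-y')|+e^{-c_in/(1+\epsilon)}\Big).
\]
\end{lemma}

\begin{proof}
Let $e_t=z_t-z'_t$. For $-n<t\leq0$ the letters agree, so
\[
	e_t=F_{a_t}(z_{t-1})-F_{a_t}(z'_{t-1})+(0,g_t),
\]
where $F$ is built from $f$. Write $e^{(0)},\dots,e^{(\tau)}$ for the differences along $\tau$ consecutive steps of this recursion, and let $g\leq1$ bound $|g_t|$ on these steps. By (M1) and $L\geq2$,
\begin{equation}
\label{eq_Lip}
	|e^{(s)}|\leq L^s\big(|e^{(0)}|+g\big).
\end{equation}
Let $v^{(s)}$ be the deviation of $e^{(s)}$ from the linearized evolution of $e^{(0)}$ along $(z_t)$. Then $v^{(0)}=0$, and Taylor's formula gives
\[
	|v^{(s)}|\leq L|v^{(s-1)}|+L|e^{(s-1)}|^2+g\leq L|v^{(s-1)}|+3L^{2s-1}\big(|e^{(0)}|^2+g\big).
\]
Summing, we find $|v^{(\tau)}|\leq6L^{2\tau-1}(|e^{(0)}|^2+g)\leq L^{4\tau}(|e^{(0)}|^2+g)$.

Let $j_*\geq0$ be the largest index with $T_{j_*}<n$. The two pasts share their first $j_*$ legs and the digits on them. For $1\leq j\leq j_*$, let $\bar g_j$ be the maximum of $|g_t|$ on the $j$-th leg. By (M3) and the bound on $v^{(\tau)}$,
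\[
	Q_i(e_{-T_{j-1}})\leq e^{-c_i\tau_j}\Big(Q_i(e_{-T_j})-\tfrac12|e_{-T_j}|\Big)+L^{5\tau_j}\big(|e_{-T_j}|^2+\bar g_j\big).
\]
By (M4), $L^{5\tau_j}|e_{-T_j}|\leq L^{-2\tau_j}\leq\frac12e^{-c_i\tau_j}$, so the quadratic term is absorbed. Iterating,
\[
	Q_i(y-y')\leq2L^2e^{-c_i(T_{j_*}-T_0)}+\sum_{j=1}^{j_*}e^{-c_i(T_{j-1}-T_0)}L^{5\tau_j}\bar g_j .
\]
By (M2), $T_{j_*}\geq(n-n_0)/(1+\epsilon)$, and the $j$-th summand is at most $L^{6n_0}e^{-c_*T_{j-1}/2}\bar g_j$. If $T_j\leq J$, then $\bar g_j\leq\beta\alpha$. Otherwise $T_{j-1}\geq(J-n_0)/2$ and $\bar g_j\leq\alpha$. Since the $T_j$ are distinct integers, there is a constant $\Gamma_1$, depending only on $\tf$, such that
\[
	|y-y'|\leq2|\Pi_i(y-y')|+\Gamma_1e^{-c_in/(1+\epsilon)}+\Gamma_1\big(\beta+e^{-c_*J/4}\big)\alpha .
\]
If $J\geq n_0$, then \eqref{eq_Lip} also gives
\[
	|x_0-x'_0-g_0|\leq L|e_{-1}|\leq L^{n_0}\big(|y-y'|+\beta\alpha\big).
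\]
It remains to take $J$ large and $\beta$ small.
\end{proof}

\subsection{Configurations}

A \bfi{pattern} $\pf$ with $k\geq1$ branches consists of a type $\tf$, a word $a_1\dots a_T$ of letters, times $1\leq t_1<\dots<t_k\leq T$, and closed balls $D_1,\dots,D_k\subseteq\R^{N+q}$ with rational centers and positive rational radii. We require that the concentric open balls $D_j^*$ of twice the radius be pairwise disjoint. There are countably many patterns. Let $J$ be the integer that Lemma~\ref{lem_compare} assigns to $\tf$.

\begin{definition}
A \bfi{configuration} of $\pf$ for $f$ consists of an orbit $z_0,\dots,z_T$ in $\Bb_R$ with letters $a_1,\dots,a_T$, the \bfi{trunk}, and of $k$ marked pasts $(a^j_t,z^j_t)_{t\leq0}$ of type $\tf$, the \bfi{branches}, such that:
\begin{enumerate}[\upshape(i)]\itemsep=0em
\item $x^j_0=x_{t_j}$ and $\zeta^j_0\in D_j$ for every $j$;
\item no edge of the trunk, and no edge $\zeta^j_t$ with $-J\leq t<0$, lies in $D_1^*\cup\dots\cup D_k^*$.
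\end{enumerate}
Let $\Nc_n(f,\pf)$ be the set of $k$-tuples of $n$-names of the branches, taken over all configurations of $\pf$ for $f$.
\end{definition}

\begin{proposition}
\label{prop_count}
For typical $f$, every pattern $\pf$, with type $\tf$ and $k$ branches, satisfies
\[
	\#\Nc_n(f,\pf)<\exp\big(n(dc_N+1-k\gamma(\tf))\big)\qquad\text{for infinitely many }n .
\]
\end{proposition}

\begin{proof}
Fix $\pf$ and $n_1\in\N$. Let $\Ec$ be the set of those $f$ for which the inequality fails for all $n\geq n_1$. It suffices to show that $\Ec$ is thin. By Remark~\ref{rem_closed} and compactness, $\{f\colon\mathbf w\in\Nc_n(f,\pf)\}$ is closed for each tuple $\mathbf w$. Hence $\#\Nc_n(\cdot,\pf)$ is upper semicontinuous, and $\Ec$ is closed.

\emph{Step 1: the perturbation.}
Equip $(\R^N)^k$ with the norm $\|\theta\|=\max_j|\theta_j|$. Take continuous functions $\chi_j\colon\R^{N+q}\to[0,1]$ equal to $1$ on $D_j$ and to $0$ outside $D_j^*$. All edges of orbits in $\Bb_R$ lie in a fixed compact set. By the density of $\Pc$, there is a linear map $B\colon(\R^N)^k\to\Pc$ such that, on this set,
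\begin{equation}
\label{eq_B}
	\Big|B\theta-\sum_j\chi_j\theta_j\Big|\leq\beta_1\|\theta\|,\qquad\beta_1=\min\Big\{\beta,\frac1{4(1+L^T)}\Big\}.
\end{equation}
Fix $f\in\Fc$, a ball $\Theta\subseteq(\R^N)^k$ of diameter $1/2$, an integer $n>n_0$, and a tuple $\mathbf w$ of $n$-names. Constants implied by $\lesssim$ below depend neither on $n$ nor on $\mathbf w$. Put $\rho_0=1$ and $\rho_i=e^{-c_in/(1+\epsilon)}$.

\emph{Step 2: two configurations with the same names.}
Let $S$ be the set of all $\xi=(\theta,z_0,y^1,\dots,y^k)$ such that $\theta\in\Theta$ and $f+B\theta$ has a configuration with names $\mathbf w$, initial point $z_0$ of the trunk, and anchors $y^j$. Consider two such points $\xi$ and $\xi'$, and put $\Delta=\theta-\theta'$.

By \eqref{eq_B}, $|B\Delta|\leq2\|\Delta\|\leq1$ on all edges. Moreover, $|B\Delta|\leq\beta_1\|\Delta\|$ on the edges listed in (ii), and $|B\Delta-\Delta_j|\leq\beta_1\|\Delta\|$ on the last edge of the $j$-th branch. Estimate \eqref{eq_Lip}, applied to the trunks, gives
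\[
	|x_{t_j}-x'_{t_j}|\leq L^T\big(|z_0-z'_0|+\beta_1\|\Delta\|\big).
\]
Apply Lemma~\ref{lem_compare} to the $j$-th branches with $\alpha=2\|\Delta\|$, and use (i). For $c_i>0$ this yields
\[
	|\Delta_j|\leq\beta_1(1+L^T)\|\Delta\|+\tfrac14\|\Delta\|+L^T|z_0-z'_0|+\Gamma\big(|\Pi_i(y^j-y'^j)|+\rho_i\big).
\]
The first two terms sum to at most $\|\Delta\|/2$ and are absorbed after maximizing over $j$. Lemma~\ref{lem_compare} then bounds $|y^j-y'^j|$ as well. Thus, for every $i$ with $c_i>0$,
\begin{equation}
\label{eq_graph}
	|\xi-\xi'|\lesssim|\Lambda_i(\xi-\xi')|+\rho_i\qquad(\xi,\xi'\in S),
\end{equation}
where $\Lambda_i\xi=(z_0,\Pi_iy^1,\dots,\Pi_iy^k)$ is a linear map of rank at most $d+k(i-1)$.

\emph{Step 3: covering.}
The set $S$ has diameter $\lesssim\rho_0$. We subdivide it successively for $i=1,\dots,N$. If $c_i=0$, then $\rho_i=\rho_{i-1}$, and we do nothing. Otherwise, consider a piece of diameter $\lesssim\rho_{i-1}$. Its image under $\Lambda_i$ can be split into $\lesssim(\rho_{i-1}/\rho_i)^{d+k(i-1)}$ sets of diameter at most $\rho_i$. By \eqref{eq_graph}, the corresponding subsets of the piece have diameter $\lesssim\rho_i$.

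Project the final pieces to the coordinate $\theta\in\R^{kN}$. We find that the Lebesgue measure of $\{\theta\in\Theta\colon\mathbf w\in\Nc_n(f+B\theta,\pf)\}$ is
\[
	\lesssim\rho_N^{kN}\prod_{i=1}^N\Big(\frac{\rho_{i-1}}{\rho_i}\Big)^{d+k(i-1)}=\rho_N^{-d}(\rho_1\cdots\rho_N)^k .
\]
By (M5), only the at most $e^{nk\kappa}$ tuples in $\Wc_n(\kappa)^k$ can occur. Summing over them,
\[
	\int_\Theta\#\Nc_n(f+B\theta,\pf)\,d\theta\lesssim\exp\big(n(dc_N-k\gamma(\tf))\big).
\]
By Markov's inequality, $\{\theta\in\Theta\colon f+B\theta\in\Ec\}$ has measure $\lesssim e^{-n}$ for all large $n$, and so it is null. Since $f$ and $\Theta$ were arbitrary, $\Ec$ is thin.
\end{proof}

\section{Proofs of the results on memory}
\label{sec_proofs}

All assertions about typical maps will be proved for every $f$ that satisfies the conclusions of Lemma~\ref{lem_defect} and Proposition~\ref{prop_count}. Fix such an $f$.

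\subsection{Resampling the past}

Let $\mu$ be a stationary solution, and choose $R\in\N$ with $|Z_0|\leq R$ almost surely. Let $\Sigma$ be a countably generated sigma-algebra of Borel sets of orbits with respect to which $X_0$ is measurable. Write $\nu_{\Seq o}$ for the conditional law of $\mu$ given $\Sigma$ at the orbit $\Seq o$. Draw an orbit $\Seq O$ from $\mu$. Given $\Seq O$, draw independent orbits $\Seq O^t$, $t\in\Z$, with laws $\nu_{\sigma^t\Seq O}$.

Each $\Seq O^t$ has law $\mu$, and its state at time $0$ equals the state $X_t$ of $\Seq O$. The pair $(\Seq O,\Seq O^0)$ is exchangeable. The joint law is invariant under $(\Seq O,(\Seq O^t)_t)\mapsto(\sigma\Seq O,(\Seq O^{t+1})_t)$.

\begin{lemma}
\label{lem_resample}
Suppose that $\zeta_0$ is not almost surely equal to a $\Sigma$-measurable variable, and that $\mu$-almost every past has a marking of radius $R$ and gain greater than $\gamma$. Then there is a type $\tf$ with $\gamma(\tf)>\gamma$ and the following property. For each $k$ there is a pattern with type $\tf$ and $k$ branches such that, with positive probability, the segment of $\Seq O$ on $[0,T]$ and the suitably marked pasts of $\Seq O^{t_1},\dots,\Seq O^{t_k}$ form a configuration of it.
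\end{lemma}

\begin{proof}
Let $\zeta_t$ be the edges of $\Seq O$, and let $\eta_t$ be the edge of $\Seq O^t$ at time $0$. Both $\zeta_t$ and $\eta_t$ have head $X_t$. By hypothesis, $\eta_0\neq\zeta_0$ with positive probability. On this event, the edge sets of $\Seq O$ and $\Seq O^0$ cannot both be loops, by Lemma~\ref{lem_defect} with $s=0$. By Lemma~\ref{lem_simple} and exchangeability, with positive probability $\eta_0\neq\zeta_0$ and $\Seq O$ is simple. There are countably many types, so we may require in addition that the past of $\Seq O^0$ has a marking of one fixed type $\tf$, of radius $R$ and gain greater than $\gamma$. This event and the one in the statement are measurable by Remark~\ref{rem_closed}.

By Poincar\'e recurrence, with positive probability $\Seq O$ is simple and there is an infinite set $\mathcal T\subseteq\N$ of times $t$ at which $\eta_t\neq\zeta_t$ and the past of $\Seq O^t$ has a marking of type $\tf$. Fix such an outcome, outside the null sets of Lemma~\ref{lem_simple}. Since $\Seq O$ is simple, the edges $\eta_t$, $t\in\mathcal T$, are distinct, and none of them is an edge of $\Seq O$. Also, a finite edge set that contains both $\eta_t$ and $\zeta_t$ for $l$ times $t\in\mathcal T$ has defect at least $l$.

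By Lemma~\ref{lem_defect} with $s=1$, the edges of $\Seq O^t$ form a loop for at most $m+1$ times $t\in\mathcal T$. Discard these times. The remaining $\Seq O^t$ are simple, so $\eta_t$ occurs in $\Seq O^t$ only at time $0$. By Lemma~\ref{lem_defect} with $s=2$, each $\Seq O^t$ contains at most $2(m+1)$ of the edges $\eta_{t'}$, $t'\in\mathcal T$.

Join distinct $t,t'\in\mathcal T$ if $\eta_{t'}$ occurs in $\Seq O^t$ or $\eta_t$ occurs in $\Seq O^{t'}$. Every finite subgraph has average degree at most $4(m+1)$, so every finite subgraph can be properly colored with $4m+5$ colors. Hence there are times $t_1<\dots<t_k$ in $\mathcal T$, no two of which are joined. Put $T=t_k$. Sufficiently small rational balls containing the points $\eta_{t_j}$ now make (i) and (ii) true. As there are countably many patterns, one of them occurs with positive probability.
\end{proof}

\subsection{Proofs for recall and forgetting}

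\begin{proof}[Proof of Theorem~\ref{thm_recall}]
Let $\mu$ be subcritical, and let $\Sigma$ be generated by $X_0$. Lemma~\ref{lem_marking}, applied to the ergodic components, shows that almost every past has a marking of radius $R$ and positive gain. Suppose that $\zeta_0$ is not almost surely a function of $X_0$. Take the type $\tf$ given by Lemma~\ref{lem_resample} for $\gamma=0$, and choose $k$ with $k\gamma(\tf)\geq dc_N+1$. Some pattern $\pf$ with this type and $k$ branches has a configuration, so $\#\Nc_n(f,\pf)\geq1$ for all $n$. This contradicts Proposition~\ref{prop_count}.

Thus $\zeta_0=(X_{-1},U_0)$ is almost surely a Borel function of $X_0$. By stationarity, the same function sends $X_t$ to $(X_{t-1},U_t)$ for all $t$. Iterating it defines $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_rate}]
Let $\Sigma_t$ be generated by $X_t,U_{t+1},U_{t+2},\dots$, and put $\ell=H(U_0\mid\Sigma_0)$.

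\emph{Step 1: the limit equals $\ell$.}
By invertibility, $X_0$ and $X_{-j}$ determine each other once $U_{-j+1},\dots,U_0$ are given. The chain rule and stationarity yield
\[
	H(U_{-n+1},\dots,U_0\mid X_0)=\sum_{j=0}^{n-1}H(U_0\mid X_0,U_1,\dots,U_j),
\]
and the summands decrease to $\ell$. For the same reason, $\Sigma_0$ and $U_{-j+1},\dots,U_0$ together generate $\Sigma_{-j}$ up to null sets. Let $\imath_n$ be minus the logarithm of the conditional probability, given $\Sigma_0$, of the observed word $U_{-n+1},\dots,U_0$. Then $\imath_n=\sum_{j=0}^{n-1}\imath_1\circ\sigma^{-j}$, so
\begin{equation}
\label{eq_SMB}
	\imath_n/n\to\ell\qquad\text{almost surely.}
\end{equation}

\emph{Step 2: the lower bound.}
Put $b=2\#\Uc$, and code the elements of $\Uc$ by the even digits in base $b$. Let $S\in\R/\Z$ have the digits $U_1,U_2,\dots$. The closed arcs of points with a given even first digit are disjoint, so $S$ determines these inputs. Regard a large cube in $\R^N$ as a torus. Using cutoff functions, we obtain a $C^2$ self-map of the product of $\R/\Z$ with this torus that equals $(s,x)\mapsto(bs,f(x,u))$ whenever $s$ is near the arc of $u$ and $x$ is near the support of $X_0$.

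This map preserves the law of $(S,X_0)$. The natural extension of that law is $\mu$, so its entropy is $h(\mu)$. Its exponents are $\log b$ and $\lambda_1,\dots,\lambda_N$. Its folding entropy is $H(U_1,X_0\mid\Sigma_1)$, which equals $\ell$ by invertibility. Theorem~\ref{cite_folding} gives $h(\mu)\leq\ell+\Capa(\mu)$. Steps 1 and 2 are valid for every $f\in\Fc$.

\emph{Step 3: the upper bound.}
Suppose that $\ell>(h(\mu)-\Capa(\mu))^+$. Since $\ell\leq h(\mu)$, the capacity is positive. Choose $\ell'<\ell$ and $\gamma<\Capa(\mu)-h(\mu)$ with $\ell'+\gamma>0$. As $\ell>0$, the edge $\zeta_0$ is not determined by $\Sigma_0$. By Lemma~\ref{lem_marking}, we may apply Lemma~\ref{lem_resample} with $\Sigma=\Sigma_0$. Let $\tf$ be the resulting type, choose $k$ with
\begin{equation}
\label{eq_k}
	k\ell'>dc_N+1-k\gamma(\tf),
\end{equation}
and let $\pf$ be the resulting pattern.

By \eqref{eq_SMB}, for some $n_1$ the following event has positive probability: the configuration in Lemma~\ref{lem_resample} occurs, and $\imath_n(\Seq O^{t_j})\geq n\ell'$ for all $j$ and all $n\geq n_1$. Condition on a value of $\Seq O$, outside a null set, for which this event has conditional probability $c>0$. The $k$ branches are now independent, and $\exp(-\imath_n(\Seq O^{t_j}))$ is the conditional probability of the word formed by the last $n$ inputs of the $j$-th branch. So each $k$-tuple of input words of length $n\geq n_1$ contributes at most $e^{-nk\ell'}$ to the probability of the event. Names contain the input words, whence
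\[
	\#\Nc_n(f,\pf)\geq c\,e^{nk\ell'}\qquad\text{for all }n\geq n_1 .
\]
In view of \eqref{eq_k}, this contradicts Proposition~\ref{prop_count}.
\end{proof}

\subsection{Proof for learning}

\begin{proof}[Proof of Theorem~\ref{thm_learning}]
Let $\Omega$ be the compact space of pairs consisting of a source trajectory and a sequence in $K^\Z$. We may assume that it is nonempty. A run started at $x_0\in K$ becomes a point $\Seq o\in\Omega$ if we put $x_t=x_0$ for $t<0$. Consider empirical measures $\frac1n\sum_{t=1}^n\delta_{\sigma^t\Seq o}$ of runs whose lengths $n$ tend to infinity. Every weak limit is shift-invariant and satisfies the state equation. It therefore belongs to the set $\Sc$ of stationary solutions with states in $K$. This set is nonempty, convex, and weakly compact.

For $\mu\in\Sc$ and a polynomial $r$, put
\[
	\mathcal L(\mu,r)=\E_\mu\big|r(X_0)-\Psi(\dots,U_{-1},U_0)\big|^2 .
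\]
Every $\mu\in\Sc$ is subcritical, whether or not it is ergodic. By Theorem~\ref{thm_recall}, the target is almost surely a bounded Borel function of $X_0$, so $\inf_r\mathcal L(\mu,r)=0$. The function $\mathcal L$ is continuous and affine in $\mu$. It is convex in $r$ and continuous for the supremum seminorm on $K$. Since $\Sc$ is compact and convex, the minimax theorem \cite{Sion} gives
\[
	\inf_r\max_{\mu\in\Sc}\mathcal L(\mu,r)=\max_{\mu\in\Sc}\inf_r\mathcal L(\mu,r)=0 .
\]
Choose $r$ with $\max_\mu\mathcal L(\mu,r)<\epsilon$. If there were arbitrarily long runs with mean square error at least $\epsilon$, a limit of their empirical measures would be some $\mu\in\Sc$ with $\mathcal L(\mu,r)\geq\epsilon$, which is impossible.
\end{proof}

\section{Conclusion}
\label{sec_conclusion}

A typical state-space system can record its input without forgetting its initial state. It does so along every stationary solution whose entropy is below its capacity. For finite-valued inputs and invertible solutions, any excess of entropy is exactly the rate at which the input is lost. This gives a rigorous basis for the use of chaotic and multistable reservoirs with nonlinear readouts, together with a criterion, \eqref{eq_sufficient}, that can be checked from Lyapunov exponents.

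Several questions remain. We have not decided exact recall in the critical case $h(\mu)=\Capa(\mu)$, and we have proved sharpness only in the setting of Theorem~\ref{thm_rate}. Our sources have finite entropy, which excludes independent inputs with a density. The theorems cover typical perturbations of an echo state network, however small, but it is open whether they hold for almost every choice of the finitely many weights. Finally, Theorem~\ref{thm_learning} gives no bound on the degree of the readout or on its sensitivity to measurement noise.

\appendix

\section{Results from ergodic theory}
\label{sec_app}

\begin{theorem}[Semi-invertible Oseledets theorem \cite{FLQ}]
\label{cite_Oseledets}
Consider a bounded measurable cocycle $M^{(\tau)}$ of $d\times d$ matrices, not necessarily invertible, over an invertible ergodic transformation. Almost everywhere, there is a measurable splitting of $\R^d$ into subspaces, one for each distinct Lyapunov exponent $\lambda\in[-\infty,\infty)$ and of dimension equal to its multiplicity. The cocycle maps each subspace into the corresponding one at the image point, and its nonzero vectors $v$ satisfy $\frac1\tau\log|M^{(\tau)}v|\to\lambda$.
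\end{theorem}

The singular values of the cocycle restricted to a sum of these subspaces grow at the corresponding exponents, by the classical Oseledets theorem. This gives the uniformity in $v$ used in \eqref{eq_gap}.

\begin{theorem}[Universal coding {\cite[Section II.1]{Shields}}]
\label{cite_code}
For every finite alphabet and every $\kappa>0$ there are sets $\Wc_n(\kappa)$, each consisting of at most $e^{n\kappa}$ words of length $n$, with the following property. For every ergodic process of entropy less than $\kappa$, almost surely the first $n$ symbols form a word in $\Wc_n(\kappa)$ for all large $n$.
\end{theorem}

One takes the words to which a universal prefix code assigns at most $n\kappa/\log2$ bits.

\begin{theorem}[Ruelle's inequality \cite{BB}]
\label{cite_Ruelle}
Let $(F_a)_{a\in\Ac}$ be finitely many $C^1$ self-maps of a closed manifold. Let $(A_t,Z_t)_{t\in\Z}$ be a stationary ergodic process with law $\mu$ and $Z_t=F_{A_t}(Z_{t-1})$. Then $h(\mu)\leq h(\Seq A)+\sum_i\lambda_i^+$.
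\end{theorem}

The reference bounds the fiber entropy, which equals $h(\mu)-h(\Seq A)$ by the Abramov--Rokhlin formula. The theorem applies to bounded orbits in $\R^d$ after cutting the maps off and passing to a torus.

\begin{theorem}[Folding entropy inequality \cite{LW}]
\label{cite_folding}
Let $g$ be a $C^2$ self-map of a closed manifold, and let $Y$ be a random point whose law $\nu$ is $g$-invariant and ergodic, with Lyapunov exponents $\lambda_i$. Then
\[
	h_\nu(g)\leq H\big(Y\mid g(Y)\big)+\sum_i(-\lambda_i)^+ .
\]
The conditional entropy on the right is the folding entropy of $\nu$.
\end{theorem}

\end{document}
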